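# Staffing Skill-Based Call Centers: An Exponential-Time Lower Bound for Near-Optimal Solutions

Claude

*Autonomous unpublished manuscript*

We consider the problem of choosing staffing levels and a routing rule for a call center so that class-level abandonment targets are met at least cost. Gurvich, Luedtke and Tezcan reduced the chance-constrained version of this problem to problems with known arrival rates. We determine the worst-case complexity of the known-rate problem. Let the network be part of the input, and let the targets be enforced up to a given tolerance. With data written in binary, approximating the optimal cost within a certain fixed factor $1+\gamma$ is complete for exponential time. This rules out deterministic polynomial-time algorithms without any unproved assumption. With data written in unary, the problem is PSPACE-hard. Both lower bounds hold with a single patience rate and two agent speeds, and they carry over to the chance-constrained problem. The hard instances have one agent per pool, widely separated rates, some targets close to 0 or 1, and a small tolerance (exponentially small in the binary case).

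## 1 Introduction

A call center with several customer classes and several agent pools must decide how many agents to hire and how to assign calls to them. Gurvich, Luedtke and Tezcan [11] formulated this problem for uncertain demand, with abandonment targets that must hold with a prescribed probability. Their method replaces the demand distribution by a finite *staffing frontier* and leaves a known-rate problem at each frontier point. They solve those problems heuristically, and they identify a better understanding of the known-rate case as the way to stronger guarantees.

The known-rate problem is widely regarded as difficult, but one might hope that the difficulty is of a familiar kind. Each call is served once and leaves. Arrivals are independent Poisson streams, and agents interact only through the router. It is conceivable that a compact integer program, or a suitable approximation scheme, would settle the problem.

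We show that, in the worst case, this hope is unfounded. There is a constant $\gamma>0$ for which it is EXP-complete to distinguish the following two situations:

- A given budget suffices to meet the targets.
- A budget larger by the factor $1+\gamma$ does not suffice, even if the targets are relaxed by a given tolerance.

Here the numbers of classes and pools are part of the input, and the data, including the tolerance, are written in binary. It follows that every deterministic algorithm needs exponential time on some instances, even if the frontier consists of one point. The same holds for deciding whether a *given* staffing vector can meet the targets. When all numbers are polynomially bounded, the problem remains PSPACE-hard.

The best-known result of this kind is due to Papadimitriou and Tsitsiklis [20]. It concerns the exact control of networks in which jobs travel between stations and change class. Our theorem needs only one stage of service, and it survives a constant-factor error in the objective. It is a worst-case statement: the instances have many one-agent pools and extreme rates and targets. It does not conflict with asymptotic optimality results for fixed networks with large pools.

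The proof makes the router act as the prover in an interactive proof. The main obstacle is that a call center has no built-in direction of time. The targets only restrict which sets of agents may be busy together, so any step of a simulated computation can also be taken backward. We overcome this by tying each step to the current state of a high-dimensional random walk generated by the arrivals. To undo more than one step, the router must wait for the walk to return to a place that it has left, which is exponentially unlikely.

The rest of the paper is organized as follows. §2 describes the basic devices informally, and §3 reviews the literature. §4 contains the model and the main theorem. We build a verification game in §5, express it by local constraints in §6, and turn it into a call center in §7. §8 discusses limitations. The proofs are in the e-companion.

## 2 What abandonment targets can enforce

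Suppose that each pool has one agent and that customers are very impatient. Three devices are then available.

**Guards.** Take a class with a tiny arrival rate and a small abandonment target, and let a set $S$ of agents serve it. Its calls create almost no work, but they are lost when all of $S$ is busy. The target therefore says that $S$ is almost never entirely busy.

**Registers.** Take two agents and a heavy class whose target requires the throughput of almost one full agent. Add a guard that forbids both agents to be busy. Then exactly one of them is busy almost all the time, and its identity is a bit. Since service is non-preemptive, the router can change this bit only at a service completion.

**Signals.** Take a slow agent and a class with offered load one that only this agent can serve. Set the target just above the Erlang loss probability $1/2$. The router must accept almost every call that finds the agent idle. The agent's status is then a slowly flipping coin that the router does not control.

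Guards and registers alone encode Boolean satisfiability, because the router can hold a satisfying assignment forever. Signals force the router to keep changing the assignment, one bit at a time and without knowing the future. This is the source of the higher complexity.

## 3 Related Literature

Work on skill-based staffing is largely asymptotic or computational. Many-server analyses of fixed networks include [2, 12]. Simulation-based methods appear in [4, 24], and [1] is a recent computational method for high-dimensional scheduling. Staffing under uncertain rates is treated in [11, 17, 26].

NP-hardness of staffing is easy. At very light loads the problem becomes set cover, which is NP-hard to approximate even within a logarithmic factor [7]. That observation involves no routing, and it does not exclude short certificates of feasibility.

Two earlier results are closest to ours. Papadimitriou and Tsitsiklis [20] proved that optimal control of multiclass queueing networks is EXP-complete. Their construction uses transitions of jobs between classes, which a call center does not have. Papadimitriou, Pollner, Saberi and Wajc [19] proved that online stochastic matching is PSPACE-hard to approximate within some constant. They use a finite horizon and a prescribed sequence of arrival distributions, whereas our system is stationary. Gamarnik and Katz [9] proved undecidability for a different question, the stability of multistage networks under a given priority rule. We know of no previous hardness result beyond NP for steady-state staffing of parallel server systems.

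We borrow two techniques. Lemma 5.1 is the standard arithmetization of [18, 21, 22], applied to long computations as in [8, 10]. The rotating blocks of §6 are a variant of a construction of Karthik and Manurangsi [16] for reconfiguration problems; see also [14]. To our knowledge, the queueing construction and the use of a random walk to orient reversible moves are new.

## 4 Network model and problem formulation

We use the model of [11]. There are $I$ classes and $J$ pools, and each pool can serve a given set of classes. Class-$i$ calls arrive in a Poisson stream of rate $\lambda_i$ and have exponential patience of rate $\theta_i>0$. Their service in pool $j$ is non-preemptive and exponential of rate $\mu_{ij}$. Pool $j$ has $N_j\in\mathbb Z_+$ agents, each of cost $c_j>0$. The system starts empty.

A *rule* $\pi$ assigns calls to idle agents without knowledge of the future. It may randomize, leave agents idle, and use unlimited memory and computation. Since patience is exponential, the order of service within a class does not affect the law of any count. Let $A_i(t)$ and $R_i(t)$ be the numbers of class-$i$ arrivals and abandonments by time $t$, and put
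$$a_i(\lambda,N,\pi)=\limsup_{t\to\infty}R_i(t)/A_i(t).$$
The rule *meets* the targets $\alpha$ if $a_i\le\alpha_i$ almost surely for every $i$.

Following [11], a rule is *admissible* if it has no prior knowledge of the realized rates and each $a_i$ is nondecreasing in the vector $\lambda$. For a random rate vector $\Lambda$ and a risk level $\delta<1$, the staffing problem is
$$\min\{c\cdot N:\ \mathbb P(a_i(\Lambda,N,\pi)\le\alpha_i\text{ for all }i)\ge1-\delta,\ \pi\text{ admissible}\}.\tag{1}$$
We study the special case in which $\Lambda=\lambda$ is deterministic. Lower bounds for this case are lower bounds for (1).

**Definition 4.1 (the $\gamma$-gap problem).** The input is a network with rational data, a budget $C$ and a tolerance $\tau>0$. The task is to distinguish two cases.

- *Yes:* for some $N$ with $c\cdot N\le C$, an admissible rule meets $\alpha$.
- *No:* for every $N$ with $c\cdot N\le(1+\gamma)C$, no rule, admissible or not, meets the targets $\alpha_i+\tau$.

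**Theorem 4.2.** *There is a constant $\gamma>0$ such that the $\gamma$-gap problem is*

1. *EXP-complete when the data are written in binary;*
2. *PSPACE-hard when all numerators and denominators are written in unary.*

*Both lower bounds hold for instances with the following properties. All classes have the same patience rate. Service rates depend only on the pool and take two values. Each class can use a bounded number of pools. In the Yes case, $N=(1,\dots,1)$ suffices, with a rule that assigns calls only at arrival epochs.*

**Corollary 4.3.** *There is $c_0>0$ such that every deterministic algorithm for the binary $\gamma$-gap problem takes at least $2^{s^{c_0}}$ steps on some input of length $s$, for infinitely many $s$. The same holds for deciding, for a given $N$, whether some rule meets $\alpha$ or no rule meets $\alpha+\tau$. Unless NP = EXP, the Yes instances of these problems have no certificates that can be checked in polynomial time.*

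The corollary follows from Theorem 4.2 and the time hierarchy theorem [13]. It applies to any algorithm that returns a value between the optimal cost for $\alpha+\tau$ and $1+\gamma$ times the optimal cost for $\alpha$.

**Outline of the reduction.** Fix a language $\mathcal L$ and an input $x$. For part 1, $\mathcal L$ is any language in EXP. For part 2, it is the set of true quantified Boolean formulas (TQBF). We may assume that $|x|$ is large. The reduction has three steps.

1. We construct an exponentially large undirected graph. A token on it can follow a random walk on a cube indefinitely if $x\in\mathcal L$, but only for a bounded time otherwise.
2. We store the token in registers, in a way that tolerates a small proportion of defective registers.
3. We implement the registers and the random walk by agents. Additional agents can only create defects.

## 5 A verification game on an undirected graph

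### 5.1 Polynomials and positions

Let $\mathbb F$ be the field with $2^n$ elements, identified with $\{0,1\}^n$. It can be constructed in time polynomial in $n$ [23].

**Lemma 5.1.** *From $x$ one can compute in polynomial time integers $\ell,D\le\mathrm{poly}(|x|)$ and $2\le T\le2^{\mathrm{poly}(|x|)}$ with the following property. For every $n$ above a constant there are polynomials $P_0,\dots,P_T:\mathbb F^\ell\to\mathbb F$ of total degree at most $D$ such that $P_T(0)=1$ if and only if $x\in\mathcal L$, and*
$$P_m(z)=G_m\big(z,P_{m-1}(\phi_{m1}(z)),P_{m-1}(\phi_{m2}(z)),P_{m-1}(\phi_{m3}(z))\big).\tag{2}$$
*Given $m$, the maps $P_0$, $G_m$ and $\phi_{mk}$ can be evaluated in time $\mathrm{poly}(|x|,n)$. For TQBF, $T$ is polynomial in $|x|$.*

From now on we take
$$n=1000\,(|x|+\lceil\log_2T\rceil)^2 .$$
Thus $n$ is polynomial in $|x|$. For fixed $c>0$, the quantity $e^{-cn}$ is eventually smaller than any fixed negative power of $nT$.

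Fix distinct $\omega_1,\omega_2,\omega_3\in\mathbb F$. Let $\kappa_{m,z}:\mathbb F\to\mathbb F^\ell$ be the curve of degree at most two with $\kappa_{m,z}(\omega_k)=\phi_{mk}(z)$.

A *position* is a tuple $q=(m,z,v,h)$, where $m\in\{0,\dots,T\}$ is its *level* and $h$ is a univariate polynomial of degree at most $2D$. It represents the claim $P_m(z)=v$. We require that

- if $m=0$, then $v=P_0(z)$ and $h=0$;
- if $m\ge1$, then $v=G_m(z,h(\omega_1),h(\omega_2),h(\omega_3))$;
- if $m=T$, then also $(z,v)=(0,1)$.

For $m\ge1$, a *successor of $q$ under* $u\in\mathbb F$ is any position of the form $(m-1,\kappa_{m,z}(u),h(u),h')$. For $m=0$, it is any position of level $T$.

A position is *honest* if $m=0$ or $h=P_{m-1}\circ\kappa_{m,z}$. It is *false* if $v\ne P_m(z)$. Three facts follow from (2).

- **(F1)** If $x\in\mathcal L$, every honest position has an honest successor under every $u$.
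- **(F2)** No position of level 0 is false. If $x\notin\mathcal L$, every position of level $T$ is false.
- **(F3)** For a false position $q$ there is a set $\mathrm{Bad}(q)$ of at most $2D$ elements such that every successor under any $u\notin\mathrm{Bad}(q)$ is false.

For (F3), a false position is not honest, so $h$ and $P_{m-1}\circ\kappa_{m,z}$ agree at no more than $2D$ points. We put $\mathrm{Bad}(q)=\emptyset$ when $q$ is not false.

### 5.2 The graph

Write $d$ for Hamming distance and $|p|$ for Hamming weight. A *record* is a pair $\rho=(q,u)$ of a position and an *anchor* $u\in\{0,1\}^n$. The record $(q',u')$ *follows* $(q,u)$ if $d(u,u')=0.1n$ and $q'$ is a successor of $q$ under $u'$.

A *vertex* is a triple $(\rho^-,\rho,p)$ in which $\rho$ follows $\rho^-$. We call $\rho=(q,u)$ the *current record* and $p\in\{0,1\}^n$ the *tracker*, and we require
$$d(p,u)\le0.1n,\qquad |p|\le0.501n .$$
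There are two kinds of undirected edges, in addition to a loop at every vertex.

- A *tracking edge* changes one bit of $p$ and nothing else.
- A *shift edge* joins $(\rho^-,\rho,p)$ and $(\rho,\rho^+,p)$ when $p$ is the anchor of $\rho^+$. It is traversed *forward* from the first vertex to the second, and *backward* in the other direction.

Vertices have polynomial length, and vertices and edges can be recognized in polynomial time. Call a vertex *honest* if its current position is honest and $d(p,u)<0.1n$.

**Lemma 5.2.** *Let $x\in\mathcal L$. Then an honest vertex exists. Suppose that an honest vertex has tracker $p$, that $d(p,p')=1$, and that $|p'|\le0.501n$. Then a path of at most two edges, using only the trackers $p$ and $p'$, leads to an honest vertex with tracker $p'$.*

A backward shift lets the token invent a new predecessor record, so it could be used to cheat. The next lemma shows that cheating requires luck. The *targets* of a vertex with current record $(q,u)$ are the at most $2D+1$ points of $\{u\}\cup\mathrm{Bad}(q)$.

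**Lemma 5.3.** *Let $x\notin\mathcal L$. Let $e_1,\dots,e_K$ be edges or loops such that consecutive ones share a vertex. Let $y_1,\dots,y_K\in\{0,1\}^n$ be such that both endpoints of $e_k$ have trackers within $0.01n$ of $y_k$. Then at least one of the following holds.*

- *(a) There are $k<k'$ and a target $b$ of an endpoint of $e_k$ with $d(y_k,b)\ge0.09n$ and $d(y_{k'},b)\le0.01n$.*
- *(b) The points $y_1,\dots,y_K$ are covered by $2T+1$ balls of radius $0.21n$.*

A random walk on the cube, observed for a suitable length of time, is unlikely to satisfy either alternative.

## 6 Local constraints

Encode vertices by a polynomial-time binary linear code $\mathrm{Enc}$ of polynomial length $L$ and constant relative distance $\delta_c>0$ [15]. The *block* of a vertex $w$ with tracker $p$ is the string $(\mathrm{Enc}(w),p)$.

We use the following form of the PCP theorem ([5, §9]; the notion is from [3, 6]).

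> There are constants $k_0$ and $\gamma_1>0$ and a polynomial-time algorithm that maps a satisfiable circuit $\Phi(X)$ to a list of clauses in $X$ and auxiliary variables, each with at most $k_0$ literals. Every satisfying input of $\Phi$ extends to an assignment that satisfies all clauses. Every assignment violates a fraction of the clauses that is at least $\gamma_1$ times the relative distance of its $X$-part from the satisfying inputs of $\Phi$.

**Lemma 6.1.** *There is a constant $\gamma_0>0$ for which one can construct in polynomial time a list $\Psi(X,X',\Xi)$ of clauses of width at most $k_0$ with the following properties.*

1. *If $X,X'$ are the blocks of the endpoints of an edge or loop, some proof string $\Xi$ satisfies every clause.*
2. *If an assignment violates at most a fraction $\gamma_0$ of the clauses, then $X,X'$ are close to the blocks of the endpoints of an edge or loop. Each code part is within $\delta_cL/4$, and each tracker part is within $0.001n$.*

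In the second case we say that $X,X'$ *decode* to that edge. The decoded vertices are unique. Moreover, two decodable strings that differ in one bit decode to the same vertex, because $\delta_cL/2+1<\delta_cL$.

The *registers* are the bits of three blocks $X^1,X^2,X^3$, the bits of three proof strings $\Xi^1,\Xi^2,\Xi^3$, and one *selector* with values in $\{1,2,3\}$. Let $B_0$ be their number. When the selector equals $s$, the two blocks other than $X^s$ are *live*. Let $\Psi_s$ be $\Psi$ applied to these two blocks and $\Xi^s$.

There are also $n$ *signals*, each either on or off. We forbid the following *patterns*.

- **(G1)** The selector equals $s$, and the variables of a clause of $\Psi_s$ take the values that falsify it.
- **(G2)** The selector equals $s$, two distinct signals $i,i'$ are on, and tracker bits $i,i'$ of one live block are both 0.
- **(G3)** One register takes two different values.

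The block that is not live can be rewritten freely, which lets the token move. Pattern (G2) involves two signals, so a single change of signal does not violate it.

## 7 Back to the staffing problem

**Pools.** Each value of each register has its own pool, with service rate 1. Each signal has its own pool, with service rate $1/M$. A busy agent represents "this value is taken" or "this signal is on". Each pattern is thus a set of at most $\max(k_0+1,5)$ pools.

**Costs.** Each pool costs the *weight* of its register or signal.

- The selector has weight 1, and each signal has weight $1/n$.
- A bit has weight $1/B_0$, plus the sum over $s$ of the fraction of clauses of $\Psi_s$ that contain it, plus $1/n$ if it is a tracker bit.

Set $C=\sum_jc_j$, so that $C\le6k_0+12$, and put
$$\gamma=\frac{\min(\gamma_0,\,0.001)}{6k_0+12}.$$

**Classes.** These are listed in Table 1. Their number $I$ is polynomial in $|x|$, does not depend on $M$, and is at least $J$.

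| Type | One for each | Served by | Arrival rate | Target |
|---|---|---|---|---|
| signal | signal | its pool | $1/M$ | $1/2+\varepsilon$ |
| filler | register | its pools | $1/\varepsilon$ | $1-\varepsilon+3\varepsilon^2$ |
| guard | pattern | its pools | $\eta$ | $3\varepsilon$ |
| sentinel | register pool | that pool | $\eta$ | $1-\varepsilon/2$ |

Table 1: The customer classes.

The parameters are
$$B=(2n+1)B_0,\qquad M=10^5I^2n^2B^2(T+1),\qquad \varepsilon=65\Big(\frac{nB}{M}\Big)^2,\tag{3}$$
$$\eta=\frac{\varepsilon^2}{IM},\qquad\theta_i=\frac1\varepsilon,\qquad\tau=\varepsilon^2 .$$
Sentinels serve only to ensure that every register pool is staffed. We call guard and sentinel calls *probes*.

**Proposition 7.1.** *If $x\in\mathcal L$, then with $N=(1,\dots,1)$ some rule that assigns calls only on arrival meets targets strictly smaller than $\alpha$.*

**Proposition 7.2.** *If $x\notin\mathcal L$ and $c\cdot N\le(1+\gamma)C$, then no rule meets $\alpha+\tau$.*

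The two propositions rest on a comparison of orders. An honest router violates (G2) only when two signals change in quick succession, which happens for a fraction of time of order $M^{-2}$, up to polynomial factors. A dishonest router must violate some constraint once in every period of length of order $MT$. The choice (3) separates these two rates.

**Lemma 7.3.** *Suppose that, at staffing $N$ and rates $\lambda^*$, a rule that assigns calls only on arrival meets targets strictly smaller than $\alpha$. Then an admissible rule of the same kind meets $\alpha$ at $\lambda^*$.*

**Proposition 7.4.** *The binary $\gamma$-gap problem can be solved in exponential time.*

These four statements prove Theorem 4.2. All numerators and denominators in the construction are polynomial in $|x|$ and $T$. They therefore have polynomially many bits when $\mathcal L\in\mathrm{EXP}$, and polynomial magnitude when $\mathcal L$ is TQBF.

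## 8 Discussion

The frontier method of [11] reduces staffing under uncertainty to staffing with known rates. Theorem 4.2 shows that the remaining step has no efficient general solution. A polynomial-time method with a guarantee must restrict the instances, allow a larger error in cost, or allow a larger error in the targets.

**Size of the gap.** The constant $\gamma$ is inherited from the PCP theorem and is very small. We do not know whether larger factors are also EXP-hard.

**Moderate parameters.** Our instances need very small tolerances and some extreme targets. We have not proved hardness beyond NP for, say, a common 5% target with a fixed tolerance.

**Large pools.** The construction depends on pools with a single agent. It would be interesting to know how large the pools must be, relative to the size of the network, before near-optimal staffing becomes tractable.

# e-companion

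## EC1 Proofs

**Proof of Lemma 5.1:** The *linearization* of a polynomial $P$ in $z_j$ is
$$(1+z_j)P|_{z_j=0}+z_jP|_{z_j=1}.$$
This operation has the form (2) and preserves the values on $\{0,1\}^\ell$. It makes $P$ affine in $z_j$, does not raise its degree in any other variable, and raises its total degree by at most one.

Let $\mathcal L\in\mathrm{EXP}$. Take a one-tape machine that decides $\mathcal L$ within $2^r\ge|x|$ steps, where $r$ is polynomial in $|x|$. We may assume that it finishes on cell 0, scanning a blank, and then stays there. Put $\ell=r+2$ and index a circular tape by $\{0,1\}^\ell$.

Include the state of the head in the symbol of the scanned cell. The next symbol of each cell is then a fixed function $f$ of three consecutive symbols from a finite alphabet $\Sigma$. Embed $\Sigma$ in $\mathbb F$ so that the blank is 0 and the final accepting symbol is 1. Interpolate $f$ by a polynomial of degree at most $3|\Sigma|$.

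Let $P_0$ be the multilinear extension of the initial tape. It is a sum of at most $|x|+1$ products of linear factors. The neighbors of a cell are given by the maps
$$z^+_j=z_j+\prod_{i<j}z_i,\qquad z^-_j=z_j+\prod_{i<j}(1+z_i).$$
To simulate one step, replace $P$ by $f(P(z^-),P(z),P(z^+))$ and then linearize in all $\ell$ variables. The result is the multilinear extension of the next tape. The lemma holds with $T=(\ell+1)2^r$ and $D=3|\Sigma|\ell^2+\ell$.

For TQBF with $\ell$ variables, let $P_0$ arithmetize the quantifier-free part, with products for conjunctions and $1+P$ for negations. Linearize in all variables. Then eliminate the quantifiers, innermost first. Write $P^0,P^1$ for the restrictions of $P$ at the quantified variable. Use $P^0P^1$ for $\forall$ and $1+(1+P^0)(1+P^1)$ for $\exists$, and linearize in all variables after each elimination. This gives $T=O(\ell^2)$ and $D=O(|x|)$. ■

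**Proof of Lemma 5.2:** Take an honest position with an anchor of weight $0.1n$, followed by an honest successor with anchor 0. With $p=0$ this is an honest vertex.

Given an honest vertex with anchor $u$, change $p$ to $p'$ along a tracking edge. This is allowed because $d(p',u)\le0.1n$. If equality holds, shift forward to the record with anchor $p'$ and an honest successor position, which exists by (F1). ■

**Proof of Lemma 5.3:** Assume that (a) fails. Choose vertices $w_0,\dots,w_K$ with $w_{k-1},w_k\in e_k$. This is possible because consecutive edges share a vertex. Consider the sequence of shifts made by this walk. Other moves do not change the records.

*Two consecutive shifts are never both backward.* Suppose that a backward shift along $e_k$ makes the record $(q,u)$ current. The tracker at this shift is the anchor of a record that follows $(q,u)$. It is therefore at distance $0.1n$ from $u$, and $d(y_k,u)\ge0.09n$. If the next shift, along $e_{k'}$, were backward, its tracker would be $u$. Then $d(y_{k'},u)\le0.01n$. Since $u$ is a target of an endpoint of $e_k$, this would give (a).

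Hence each backward shift is either the first shift or comes directly after a forward shift. In the latter case it restores the record that was current before that forward shift. Delete all such forward–backward pairs from the sequence.

Let $\rho_0$ be the current record after the first shift if that shift is backward, and the initial current record otherwise. The remaining forward shifts create a chain $\rho_0,\rho_1,\dots,\rho_r$, with $\rho_j=(q_j,u_j)$ following $\rho_{j-1}$. At every step of the walk, the current record either belongs to this chain or follows a member of it.

*For $1\le j<r$, if $q_j$ is false, then so is $q_{j+1}$.* Let $\rho_j$ and $\rho_{j+1}$ be created along $e_k$ and $e_{k'}$, where $k<k'$. Then $d(y_k,u_j)\le0.01n$, and so $d(y_k,u_{j+1})\ge0.09n$. Also $d(y_{k'},u_{j+1})\le0.01n$. Since (a) fails, $u_{j+1}\notin\mathrm{Bad}(q_j)$, and (F3) applies.

The levels along the chain decrease cyclically with period $T+1$. If $r\ge2T+1$, some $q_j$ with $1\le j\le T+1$ has level $T$, and it is false by (F2). Then $q_{j+T}$ is false and has level 0, contradicting (F2). Thus $r\le2T$.

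Finally, $y_k$ is within $0.01n$ of the tracker of $w_k$. That tracker is within $0.1n$ of the current anchor, which is within $0.1n$ of some $u_j$. This gives (b). ■

**Proof of Lemma 6.1:** Let $\Phi$ read two blocks in which every code bit is repeated $n$ times and every tracker bit is repeated $L$ times. It accepts if the repetitions agree and the blocks are those of the endpoints of an edge or loop.

The circuit has polynomial size, since a linear code can be checked and inverted by linear algebra. It is satisfiable, since honest positions of levels 1 and 0 yield a vertex for any $x$.

Apply the quoted theorem and identify the repeated variables. Each of the two code parts and two tracker parts occupies one quarter of the input of $\Phi$. Hence $\gamma_0=\frac14\gamma_1\min(\delta_c/4,\,0.001)$ has the required property. ■

**Conventions for Propositions 7.1 and 7.2.** Because service rates depend only on the pool, we may give each agent an independent Poisson clock. A service ends at the next *tick* of the agent's clock. A rule can simulate the ticks of an idle agent by its own randomization.

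Define $y_i(t)$ to be set to 1 at each arrival of signal class $i$, and to 0 at each tick of the first agent of its pool. Let $y(0)$ be uniform and independent of everything else. Then $y$ is a stationary random walk on $\{0,1\}^n$ that does not depend on the rule. Its coordinates flip independently at rate $1/M$. By Hoeffding's inequality,
$$\mathbb P(|y(t)|>0.501n)=\mathbb P(|y(t)|<0.499n)\le\zeta:=e^{-2\cdot10^{-6}n}.$$
For large $|x|$ we have $2\zeta\le(nB/M)^2$. We repeatedly use the fact that Poisson arrivals see time averages [25].

**Proof of Proposition 7.1:** The rule maintains a *plan*, which is an assignment of values to all registers. The agent of each planned value is *reserved*. The agent of signal $i$ is reserved when $y_i=1$. A *tick of a register* is a tick of its reserved agent, so each register ticks at rate one. The plan changes a register only at one of its ticks.

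*Step 1: moving the token.* Initially all three blocks encode an honest vertex, with valid proofs. Suppose that the selector is $s$, that the live block $X^{s'}$ encodes the present vertex $w$, and that $s''$ is the third index. To move along an edge or loop from $w$ to $w^+$, proceed as follows.

1. Write the block of $w^+$ into $X^s$.
2. Write a proof for the pair $X^s,X^{s'}$ into $\Xi^{s''}$.
3. Set the selector to $s''$.

This takes at most $B_0$ register changes and never creates a pattern (G1) or (G3).

The plan works in rounds. At the start of a round it reads $y$. If $|y|>0.501n$, it does nothing in that round. Otherwise it moves the tracker to the value read, first clearing bits and then setting bits, as in Lemma 5.2. It ends with a loop, so that both live blocks carry that value.

A round needs at most $B$ register changes, each of which waits for one specified tick. Pad every round to exactly $B$ such waits. The durations of the rounds are then independent Erlang variables with mean $B$, and they are independent of the process $y$.

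*Step 2: frequency of (G2).* Consider a round and its predecessor. Suppose that both values read have weight at most $0.501n$, and that $y$ flips at most once during the two rounds. Then throughout the later round both live trackers are within distance one of $y$, so no pattern (G2) is entirely reserved.

The total length $S$ of two rounds satisfies $\mathbb ES^3\le64B^3$, and $y$ flips at total rate $n/M$. By the ergodic theorem, the fraction of time during which some pattern is entirely reserved is at most
$$\frac1B\,\mathbb E\Big[S\Big(\frac{nS}M\Big)^2\Big]+2\zeta\le65\Big(\frac{nB}M\Big)^2=\varepsilon .$$

*Step 3: assigning calls.* No call is admitted while a probe is in service. Otherwise the rule is as follows, and calls that are not admitted on arrival are left to abandon.

- A signal call is admitted if it finds $y_i=0$.
- The first filler call after each tick of its register goes to the reserved agent.
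- A guard call goes to an unreserved agent of its pattern, if there is one.
- A sentinel call is admitted if its agent is idle.

Signal and filler calls occupy only reserved agents, and they leave at those agents' next ticks. Hence each assignment above is to an idle agent. A probe is in service for a fraction of time at most $I\eta M=\varepsilon^2$.

It remains to check the targets.

- A signal class loses a fraction at most $1/2+\varepsilon^2$.
- A guard class loses at most $\varepsilon+\varepsilon^2$.
- First filler calls arrive at rate $1/(1+\varepsilon)\ge1-\varepsilon$, and filler calls find a probe in service at rate at most $\varepsilon$. The throughput is at least $1-2\varepsilon$, so the loss fraction is at most $1-\varepsilon+2\varepsilon^2$.
- A register is between a tick and the next filler arrival for a fraction $\varepsilon/(1+\varepsilon)$ of the time. During this time its agents are idle unless a probe is in service. A sentinel class therefore loses at most $1-\varepsilon+2\varepsilon^2$.

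Each bound is strictly below the corresponding target. ■

**Proof of Proposition 7.2:** Suppose that some rule meets $\alpha+\tau$. Since $R_i\le A_i$, Fatou's lemma gives
$$\limsup_t\mathbb ER_i(t)/t\le\lambda_i(\alpha_i+\tau).$$
The number of calls in the system has bounded mean. Hence the expected throughput of class $i$ is asymptotically at least $\lambda_i(1-\alpha_i-\tau)$. Below, *frequency* refers to long-run averages over time of probabilities.

*Step 1: extra agents.* The sentinel and signal targets force $N_j\ge1$ for every $j$. Call a register or signal *defective* if one of its pools has more than one agent, and *intact* otherwise. A pattern is intact if it involves only intact registers and signals.

The total weight of the defects is at most $\gamma C\le\min(\gamma_0,0.001)$. Therefore:

- the selector is intact;
- at most a fraction $\gamma_0$ of the clauses of each $\Psi_s$ contain a defective bit;
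- there are at most $0.001n$ defective signals and tracker bits in total.

*Step 2: good states.* Call a state *good* if

- (i) no intact pattern has all its agents busy;
- (ii) every intact register has a busy agent;
- (iii) every intact signal with $y_i=1$ has its agent busy;
- (iv) $|y|\ge0.499n$.

For (i), consider a guard call that finds all agents of its pattern busy. Its patience rate $1/\varepsilon$ exceeds their total service rate, so it abandons with probability at least $1/2$. The relaxed target is at most $4\varepsilon$. Hence each intact pattern is entirely busy with frequency at most $8\varepsilon$.

For (ii), the relaxed filler target implies that an intact register has on average at least $1-4\varepsilon$ busy agents. It has at most three agents, and by (G3) two or more are busy with frequency at most $24\varepsilon$. So none is busy with frequency at most $4\varepsilon+2\cdot24\varepsilon=52\varepsilon$.

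For (iii), the relaxed target implies that the agent of an intact signal serves its own class with frequency at least $1/2-2\varepsilon$. If it does so while $y_i=0$, then the call was already waiting at the agent's last tick. The ticks are independent of arrivals and patience times, so this has probability at most $\lambda_i/\theta_i\le\varepsilon$. Since $\mathbb P(y_i=1)=1/2$, the agent is idle while $y_i=1$ with frequency at most $3\varepsilon$.

Condition (iv) fails with probability at most $\zeta\le\varepsilon$. Altogether, the state fails to be good with frequency at most $53I\varepsilon$.

*Step 3: a window without violations.* An *event* is a tick of the first agent of some pool, or an arrival of a signal class. Events form a Poisson process of rate $R\le J\le I$, and $y$ changes only at events. Put $H=4M(T+1)$.

By Step 2, there is a deterministic window $[t_0,t_0+H]$ in which the expected time spent outside good states is at most $54I\varepsilon H$. The expected number of events in this window that find the state not good is then at most
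$$R\cdot54I\varepsilon H\le\frac{216\cdot65\,I^2n^2B^2(T+1)}{M}<\frac15 .$$
So with probability at least $4/5$, every event in the window finds a good state. Let $y_k$ be the value of $y$ just before the $k$th event of the window.

*Step 4: decoding.* In a good state, each intact register has exactly one busy agent, which defines its value. Give defective bits the value 0, and let $s$ be the value of the selector. By (G1), every clause of $\Psi_s$ without a defective bit is satisfied. By Lemma 6.1, the live blocks decode to an edge or loop. Write $e_k$ for the one decoded just before event $k$.

Let $p$ be the tracker of an endpoint of $e_k$, and regard binary vectors as sets. Consider the coordinates whose signal and tracker bit are both intact. By (iii) and (G2), at most one of them has $y_i=1$ and stored tracker bit 0. Adding the defects and the decoding error gives
$$|y_k\setminus p|\le1+0.001n+0.001n\le0.003n .$$
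Since $|p|\le0.501n$ and $|y_k|\ge0.499n$, we also have $|p\setminus y_k|\le0.005n$. Thus $d(p,y_k)\le0.01n$.

Suppose that events $k$ and $k+1$ both find good states. Service is non-preemptive, so the only intact register whose value can differ between these states is the one whose agent ticked at event $k$. If that register is not the selector, then $e_{k+1}=e_k$, by the remark after Lemma 6.1. If it is the selector, some block is live in both states and is unchanged, so $e_k$ and $e_{k+1}$ share a vertex.

Hence, with probability at least $4/5$, the hypotheses of Lemma 5.3 hold. We finish by showing that each of its alternatives has probability $o(1)$ as $|x|\to\infty$.

*Step 5: alternative (a).* The targets of the endpoints of $e_k$ are determined before event $k$, and there are at most $4D+2$ of them. Let $b$ be one with $d(y_k,b)\ge0.09n$. Just after event $k$, $y$ differs from $b$ in at least $0.08n$ coordinates. At any given later time, each of these coordinates differs from $b$ with probability at least $1/2$, independently of the others.

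By Hoeffding's inequality, the conditional probability that $d(y(t),b)\le0.01n$ is at most $e^{-n/50}$. The expected number of later events in the window that find $y$ this close to $b$ is therefore at most $RHe^{-n/50}$. Summing over $k$ and $b$, alternative (a) has probability at most
$$(4D+2)(RH)^2e^{-n/50}=o(1).$$

*Step 6: alternative (b).* Observe $y$ at the $2T+2$ times $t_0+2Mj$, for $0\le j\le2T+1$. The last $2M$ time units of the window contain an event with probability $1-o(1)$. In that case each observed value is one of the $y_k$.

Two observations differ in each coordinate, independently, with probability at least $(1-e^{-4})/2>0.49$. By Hoeffding's inequality, all their pairwise distances exceed $0.42n$, except with probability at most $(2T+2)^2e^{-2(0.07)^2n}=o(1)$. No ball of radius $0.21n$ then contains two of them, so (b) fails.

With positive probability, the hypotheses of Lemma 5.3 hold and both alternatives fail. This contradiction proves the proposition. ■

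**Proof of Lemma 7.3:** Let $\pi$ be the given rule. The new rule works in cycles. In each cycle it restarts $\pi$ and runs it for a time $H_0$, and then admits no calls until all agents are free. The second phase has a mean length that is bounded independently of $H_0$. We can therefore fix $H_0$ so large that, at rates $\lambda^*$, the long-run fraction $f_i$ of class-$i$ calls admitted exceeds $1-\alpha_i$ for every $i$.

Let $\hat\lambda$ be the vector of empirical arrival rates at the start of cycle $k$. Modify the cycle in three ways.

1. If $\hat\lambda_i>\lambda_i^*+k^{-1/4}$ for some $i$, admit nobody in this cycle.
2. Otherwise add independent Poisson streams of dummy calls at rates $(\lambda_i^*-\hat\lambda_i)^+$, without telling $\pi$ which calls are real. An admitted dummy keeps its agent idle for a simulated service time.
3. Treat a real class-$i$ call as a dummy if the number of real class-$i$ calls admitted so far is at least $(1-\alpha_i)A_i(t)$.

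Let $\lambda>0$ be the true rate vector. If $\lambda\not\le\lambda^*$, the first modification applies in all but finitely many cycles, and $a_i=1$ for every $i$.

If $\lambda\le\lambda^*$, it applies only finitely often, by the law of the iterated logarithm. The combined rates then converge to $\lambda^*$, and $\pi$ cannot distinguish real calls from dummies. By the martingale strong law, $\pi$ offers admission to $(f_i\lambda_i+o(1))t$ real class-$i$ calls by time $t$.

The third modification keeps the number of real admissions at most $(1-\alpha_i)A_i(t)+1$. Counting offers from the last time at which it applied, and using $f_i>1-\alpha_i$, shows that this number is also at least $(1-\alpha_i)\lambda_it-o(t)$. Hence $a_i=\alpha_i$.

Thus $a_i$ equals $\alpha_i$ on $\{\lambda\le\lambda^*\}$ and equals 1 elsewhere, so it is nondecreasing. The rule does not use the realized value of $\lambda$, and it is therefore admissible. ■

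**Proof of Proposition 7.4:** There are exponentially many $N$ with $c\cdot N\le C$. For each of them, consider the *capped* system, which discards a class-$i$ arrival when $K_i=\lceil\lambda_i/(\theta_i\tau)\rceil$ calls of that class are waiting. Its state $s$ lists the queue lengths and the numbers $Z_{ij}(s)$ of calls in service. There are exponentially many states.

Form a linear program with a probability vector $p(s)$ and a flow $f(s,s')\ge0$ for each move $s\to s'$ that starts one waiting call. Arrivals, abandonments and completions carry a flow equal to $p(s)$ times their rate. Require that flow be balanced at every state, and that
$$\sum_sp(s)\sum_j\mu_{ij}Z_{ij}(s)\ge(1-\alpha_i-\tau)\lambda_i\quad\text{for all }i .$$
All these programs can be solved in exponential time. Answer Yes if one of them is feasible.

Suppose that a rule meets $\alpha$. The capped system can imitate it by treating discarded calls as dummies. The number of class-$i$ calls with unexpired patience has mean at most $\lambda_i/\theta_i$. By Markov's inequality, at most a fraction $\tau$ of the arrivals are discarded. Any limit point of the time-averaged state probabilities and move rates then solves the program.

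Conversely, take a solution of the program. In a state with $p(s)>0$, make the move $s\to s'$ at rate $f(s,s')/p(s)$. In a state with $p(s)=0$ and positive outflow, move at once, with probabilities proportional to $f(s,\cdot)$. Sequences of immediate moves terminate, because each move shortens a queue.

The empty state is reachable from every state, so $p$ is the unique stationary distribution of the resulting chain. In the original system, follow this rule and leave discarded calls to abandon. By the ergodic theorem it meets $\alpha+\tau$, so the instance is not a No instance. ■
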